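# Delay Limits of Multichannel Binary Contention Trees under Arbitrary Exploration Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multichannel parallel contention tree algorithm (MP-CTA) resolves $N$ contenders on $H$ channels by exploring a contention tree level by level. We determine how much a different exploration order can gain, for the basic fair binary tree with ternary feedback. Let $\bar L$ be the mean number of nodes in the tree. For all $1\le H\le N$, the least expected number of time slots needed to complete the tree is
$$\bar L/H+\log_2H+\max\{0,\log_2(H^3/N^2)\}+O(1).$$
One order, which does not use $N$, attains this value. On one channel we find an order that stochastically minimizes the time of the last success for every $N$. For large $N$ it saves about $0.738\sqrt N$ slots on average. For $N^{1/2+\gamma}\le H\le N$ with fixed $\gamma>0$, we also consider a deadline a sufficiently large constant after $\bar L/H+\log_2H$. The least probability that a contender misses it is of order $(H/N)^3$. For MP-CTA, and for every order that transmits siblings together, it is at least of order $H/N$.

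**Index Terms:** contention trees, multichannel access, delay, lower bounds.

## I. Introduction

Contention tree algorithms resolve a collision by splitting the contenders at random until each one transmits alone. The splitting determines which groups have to transmit. It leaves open when they transmit, and with several channels this choice affects both the duration of the resolution and its reliability.

Gürsu, Martínez Alba and Kellerer [1] analyze one such choice, MP-CTA, which is breadth-first and keeps sibling nodes together. In this paper we optimize over all adaptive exploration orders of the same tree. The optimum separates siblings. When a node deep in the tree collides, its sibling is probably idle, and it can be postponed to occupy the channels while the last collisions die out. Our lower bound shows that the collisions hidden in such nodes limit every order. They begin to cost time at $H=N^{2/3}$.

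Section II gives the model and earlier work. Section III treats the single channel (Theorem 1), the number of time slots on $H$ channels (Theorem 2), and the tail of the access delay (Theorem 3). Section IV compares the results with MP-CTA, and Section V concludes.

## II. Background

### A. Binary Tree Algorithm

The binary tree algorithm is due to Tsybakov and Mikhailov [2] and Capetanakis [3]. Each of $N\ge2$ contenders draws an infinite string of independent fair bits. For a binary word $v$, let $n(v)$ be the number of strings that begin with $v$. The length $|v|$ is its *level*.

The *tree* consists of the empty word, called the root, and the children $v0,v1$ of every $v$ with $n(v)\ge2$. Transmitting a node occupies one channel for one time slot. The feedback is *idle*, *success* or *collision*, according as $n(v)=0$, $n(v)=1$ or $n(v)\ge2$. We write $L$ for the number of nodes and $\bar L=\mathrm EL$.

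### B. Preliminaries

Logarithms have base 2, and $\log^+y=\max(0,\log y)$. The letters $c,C$ denote positive constants that may change between occurrences. They depend only on $\gamma$, where that parameter is present. In estimates, $N$ is taken sufficiently large. A quantity is *negligible* if it is $O(\exp(-N^c))$. Put
$$x_m=N2^{-m},\qquad z_m=N^22^{-m}.$$
We use the following standard facts.

1. We have $\bar L\le CN$ for all $N$. For large $N$, the ratio $\bar L/N$ is within $10^{-5}$ of $2/\ln2$ [4], [5].
2. The counts $n(v)$ on one level are multinomial, hence negatively associated [6]. Increasing functions of different counts are therefore nonpositively correlated. A sum of indicators $\mathbf 1[n(v)\ge2]$ on one level obeys the Chernoff bounds and has variance at most its mean.
3. At level $m$, the probability $p_m=\Pr\{n(v)\ge2\}$ is at least $1/4$ if $x_m\ge1$. It lies between $cx_m^2$ and $x_m^2/2$ if $x_m\le1$.
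4. Let $Y_m$ count the pairs of contenders that agree on their first $m$ bits. Then $\mathrm EY_m\le z_m/2$, and pairwise independence gives $\mathrm EY_m^2\le z_m/2+z_m^2/4$. Level $m+1$ has at most $2Y_m$ nodes, so the height exceeds $m$ with probability at most $z_m$.

### C. Delay Definition

The root is transmitted in time slot 1. A node is *pending* if its parent has been transmitted and it has not. An *order* on $H$ channels selects at most $H$ pending nodes in each later slot, until none is left. It may use all earlier feedback, the values of $N$ and $H$, and independent randomness. It is *frame-preserving* if it always transmits siblings in the same slot.

Given the feedback so far and the contenders in each pending node, the subsequent bits of those contenders are independent and fair.

We consider three delays:

- $T$ is the slot in which the tree is completed.
- $R\le T$ is the slot of the last success.
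- $D$ is the slot in which a fixed contender succeeds. The access delay of [1] is $D-1$.

*1) Single channel.* Every order without pauses has $T=L$. The statistics of $L$ and the delay under fixed traversals are studied in [4], [5], [7]. More recent work changes the receiver, for example by allowing multi-packet reception [8]. Gallager observed that, with Poisson arrivals, the sibling of a collided node is statistically fresh. His first-come-first-served algorithm returns it to the waiting traffic [9, Sec. 4.3]. We use the same observation, although here the sibling must still be transmitted.

*2) Infinitely many channels.* Each level takes one slot, so the delays reduce to the depth and height distributions given by Janssen and de Jong [10].

### D. Arbitrary Number of Channels

For even $H$, MP-CTA [1] spends $\lceil L_m/H\rceil$ slots on the $L_m$ nodes of level $m$ before it starts the next level. It is frame-preserving. Its delay distributions are approximated in [1] through a Markov assumption.

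For a tree known in advance, Hu's algorithm [11] gives an optimal schedule. For an unknown tree, Graham's argument [12] bounds every greedy order by $L/H$ plus the number of levels. Together with counting, this gives
$$\bar L/H+\log H-O(1)\le\inf\mathrm ET\le\bar L/H+2\log N+O(1).$$
The height is also a lower bound. We know of no earlier result that closes the remaining gap. Our algorithm gives a free channel the shallowest waiting node, a rule borrowed from parallel backtrack search and work stealing [13], [14].

## III. Optimal Exploration of Contention Trees

Table I collects the main variables.

**Table I. Main variables**

| Variable | Meaning |
|---|---|
| $\delta$, $M$ | $H/N$ and $H^3/N^2=N\delta^3$ |
| $t_0$ | $\bar L/H+\log H$ |
| $B_m$, $b_m$ | Number of spare nodes at level $m$, and its mean (Def. 1) |
| $S$, $\bar S$ | Number of spare nodes after the last nonempty one, and its mean (Def. 1) |
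| $\lambda(v)$ | Length of the thread of $v$ (Def. 2) |
| $K$ | Number of disjoint unresolved pairs after slot $\tau$ (Def. 3) |
| $\mu$ | First level with too few spare nodes (Def. 5) |

### A. Time of the last success on a single channel

We first identify the nodes that are worth postponing.

**Definition 1.** A node $u1$ is *spare* if $n(u0)\ge2$. Let $B_m$ be the number of spare nodes at level $m$, and let $b_m=\mathrm EB_m=2^{m-1}p_m$. The *canonical sequence* lists words by level, and lexicographically within a level. Let $S$ be the number of spare nodes that follow the last nonempty spare node in this sequence. If no spare node is nonempty, $S$ counts them all. Put $\bar S=\mathrm ES$.

**Definition 2.** The *thread* of a node $v$ transmits $v$ and stops unless $v$ collides. After a collision at a node $u$, it transmits $u0$ and proceeds as follows.

- If $u0$ collides, the thread *releases* the spare node $u1$ and continues from $u0$.
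- Otherwise it transmits $u1$. It continues from $u1$ if that node collides, and stops if it does not.

The number of nodes transmitted by the thread is $\lambda(v)$.

A thread transmits at most two nodes per level and releases at most one. The thread of a nonempty node ends with a success. The thread of $v$ and the subtrees of the nodes it releases partition the subtree of $v$.

The *deferral order* on one channel runs the thread of the root. It then repeatedly runs the thread of the canonically first node in the *pool* of released, untransmitted nodes. Every spare node is released by the thread of a node of smaller level. The spare nodes are therefore started in canonical sequence, and $R=L-S$.

To prove optimality, we first restrict the competing orders.

**Lemma 1.** *For every one-channel order there is an order that runs whole threads one after another, starting with the root, and whose $R$ is stochastically no larger.*

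*Proof.* Pauses can be removed. When the order first selects a child of $u$, the past feedback is invariant under exchanging the two subtrees of $u$. Renaming the children thus preserves the law of the feedback, and we may assume that $u0$ always precedes $u1$. Such an order has transmitted every node that is not spare by its last success. Indeed, each such node either is nonempty or precedes a nonempty sibling.

Now simulate this order. When it selects the root or a spare node, run that node's entire thread. Answer its other selections from the recorded feedback. The new order starts the spare nodes in the same sequence. By its last success it has transmitted only nodes that are not spare, and spare nodes up to the last nonempty one it starts. The original order transmits all of these by its own last success. ∎

The next lemma gives the size of the saving.

**Lemma 2.** *As $N\to\infty$, we have $\bar S=(\Phi(N)+o(1))\sqrt N$, where*
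$$\Phi(N)=\sum_{m\in\mathbb Z}g(N^{3/2}2^{-m}),\qquad g(u)=\frac{e^{-u^2/12}-e^{-u^2/3}}{u}.$$
*The function $\Phi$ is periodic in $\log N$. It stays within $2\cdot10^{-4}$ of its mean $\sqrt{\pi/12}/\ln2=0.738\ldots$*

*Proof.* See Appendix A. ∎

**Theorem 1.** *For every $N\ge2$, every one-channel order and every $t$,*
$$\Pr\{R\le t\}\le\Pr\{L-S\le t\}.$$
*The deferral order attains equality. In particular, $\min\mathrm ER=\bar L-(\Phi(N)+o(1))\sqrt N$.*

*Proof.* By Lemma 1 it suffices to consider orders that run whole threads. Between threads, each observed collision has two observed successes below it, so it places no further constraint on the pool. Hence the $r$ undelivered contenders choose pool nodes independently, taking $v$ with a probability $q_v$ proportional to $2^{-|v|}$.

We show by induction on $w$ that, from any such state, always starting a shallowest pool node maximizes the probability of delivering everyone within $w$ slots. The cases $r=0$ and $w\le0$ are trivial.

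Let $u$ be a shallowest pool node, and suppose that $v\ne u$ is started first. The nodes released by $v$ are deeper than $u$, so by induction an optimal continuation starts $u$ next. Compare this with starting $u$, then $v$, and continuing in the same way.

After the two threads, both orders are in the same state at the same time. Their last successes differ only if one of $u,v$ is idle and the other's thread delivers all $r$ contenders. In that case, starting with the nonempty node gains one slot.

Let $\rho$ be the probability that a thread started on $r$ contenders delivers all of them and has length $w$. This does not depend on the level. Starting with $u$ changes the probability of finishing in time by $(q_u^r-q_v^r)\rho\ge0$. This completes the induction, and Lemma 2 gives the mean. ∎

### B. Number of time slots on $H$ channels

From here on, $1\le H\le N$.

#### 1) Lower bound

Put $a=\lfloor\log H\rfloor$. Slot $i$ carries at most $\min(2^{i-1},H)$ nodes. Hence $R\ge a$, and at most $H(t-a+1)$ nodes are transmitted by any slot $t\ge a$. Listing the nodes of each slot one after another produces a one-channel order. Theorem 1 therefore gives
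$$\mathrm ET\ge t_0-2,\qquad \mathrm ER\ge t_0-\bar S/H-2.\tag{1}$$

To improve on (1), we inspect an order shortly before it could have finished.

**Definition 3.** Let $\tau=a+\lfloor\bar L/H\rfloor-2$. Let $K$ be the sum of $\lfloor n(v)/2\rfloor$ over the nodes pending after slot $\tau$.

We have $\tau\ge a$ and $t_0-4\le\tau\le t_0$. At most $\bar L-H$ nodes are transmitted by slot $\tau$. The next lemma ensures that many nodes then remain.

**Lemma 3.** *Fix $\gamma>0$. Uniformly in $j$, the number of nodes at levels at least $j$ is within $N^{1/2+\gamma}/8$ of its mean, except with negligible probability.*

*Proof.* Discard the levels beyond $h=\lceil N^{\gamma/2}\rceil$. By Fact 4, this changes the count with probability at most $z_h$, and changes its mean by at most $2z_h$. Replacing one contender's string changes the truncated count by at most $2h$. By the bounded differences inequality [15], a deviation of $y$ has probability at most $2\exp(-y^2/(2Nh^2))$. ∎

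The remaining nodes cannot all be very deep, and an order cannot tell which of the others contain collisions. This is the main step of the lower bound.

**Lemma 4.** *Fix $\gamma>0$ and let $N^{1/2+\gamma}\le H\le N$. For every order:*

*(a) $\Pr\{R\le\tau\}$ is negligible;*

*(b) $\mathrm EK\ge cM$;*

*(c) $\Pr\{K\le y\}\le C(1+y)/M$ for all $y\ge0$.*

*For a frame-preserving order, also (d) $\mathrm EK\ge cH$.*

*Proof.* Let $j$ be the least level with $z_j\le H/16$, so that $\delta/32<x_j\le\delta/16$. The mean number of nodes deeper than $j$ is at most $2z_j\le H/8$. By Lemma 3, outside a negligible event, at most $H/4$ nodes are deeper than $j$ and at least $3H/4$ nodes remain after slot $\tau$. We distinguish three cases, determined by the history up to that slot.

*Case 1: fewer than $H/2$ nodes are pending.* Let $Z$ count the nodes strictly below pending nodes. Outside the negligible event, $Z\ge H/4$, so some contender is undelivered. Given the history and the counts of the pending nodes, the mean of $Z$ is at most $CK$ by Fact 1. Markov's inequality and taking expectations give
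$$\Pr\{\text{Case 1},\,K\le y\}\le Cy/H+\text{negl.},\qquad \mathrm EK\ge cH(\Pr\{\text{Case 1}\}-\text{negl.}).$$

Outside Case 1 and the negligible event, at least $H/4$ pending nodes have level at most $j$. At least $H/8$ of them have distinct parents. Call a pending node *free* if its sibling has been transmitted and has collided. Using the history, we select $h=\lceil H/16\rceil$ of these nodes with distinct parents, such that either none is free (Case 2) or all are free (Case 3).

Temporarily run the same order on a Poisson number of contenders with mean $N$, extending it arbitrarily to new histories. The probability of any event with exactly $N$ contenders is at most $C\sqrt N$ times its Poisson probability. Negligible events therefore stay negligible when we return to fixed $N$.

If a collided node has a collided child, the child's feedback implies the parent's. Otherwise the parent's feedback says only that its pending children hold enough contenders to bring its total to at least two. Thus, in the Poisson model and given the history, pending nodes with different parents are independent, and free nodes are unconditioned.

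*Case 2.* A selected node is certainly a collision if its sibling was idle. It is a collision with probability at least $1/4$ if its sibling is pending. If its sibling was a success, its count is Poisson with mean at least $x_j$, conditioned to be positive. In all three situations the collision probability is at least $c\delta$. Since $\delta H\ge N^{2\gamma}$, the Chernoff bound gives $K\ge c\delta H\ge cM$ outside a negligible event.

*Case 3.* Extend each selected node by zeros to a word of length $j$. The total count $r$ of these $h$ words is Poisson with mean $hx_j$. Hence $h\delta/64\le r\le h$ outside a negligible event. In particular, some contender is undelivered.

Return to exactly $N$ contenders. Given the history and $r$, the $r$ contenders are distributed uniformly and independently over the $h$ words. Let $K'\le K$ be the number of these words that receive at least two. For $r$ in the stated range, $K'$ has conditional mean at least $cr^2/h\ge cM$, and variance at most its mean. By Chebyshev's inequality, it falls below half its mean with probability at most $C/M$.

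The three cases cover all but a negligible event, and $M\le H$. This proves (a) and (b). It also proves (c) for $y<cM$, and (c) is trivial for larger $y$.

For a frame-preserving order, the pending nodes form sibling pairs. Given the history, each pair contains a collision with probability at least $1/2$. Outside Case 1, the conditional mean of $K$ is therefore at least $H/8$. Together with Case 1, this proves (d). ∎

#### 2) A matching order

We now run $H$ threads in parallel. A slot is *full* if it uses all $H$ channels.

**Definition 4.** Put $k=\lceil\log H\rceil+7$. The *heads* are the nodes at level $k$ and the spare nodes at deeper levels. The *parallel deferral order* has three phases.

1. Transmit levels $0,\dots,k-1$ one after another, using $\lceil L_m/H\rceil$ slots for level $m$. This phase ends in a slot $t_1\le\log H+C$.
2. Put the nodes of level $k$ in the pool. In each slot, every running thread transmits its next node, and the other channels start the canonically first pool nodes. Released nodes join the pool. The phase ends after slot $\sigma\ge t_1$, as soon as this rule cannot fill the next slot.
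3. In each remaining slot, transmit as many pending nodes as possible.

The order does not use $N$. For the analysis, *extended Phase 2* continues the rule of Phase 2 even when slots are not full. It agrees with the actual order through slot $\sigma$.

**Definition 5.** Let $\mu$ be the first level $m\ge k$ with $B_m<\max(b_m/2,5H)$.

Before level $\mu$, the heads are started almost in canonical sequence.

**Lemma 5.** *Let $v$ be a head of level less than $\mu$.*

*(a) In extended Phase 2, all slots before the one that starts $v$ are full. These slots start at most $3H$ heads that follow $v$ in the canonical sequence.*

*(b) If $|v|<i<\mu$ and $\lambda(v)\le b_i/(4H)$, the thread of $v$ ends by slot $\sigma$.*

*Proof.* For $k\le m<\mu$, let $e_m$ be the slot of extended Phase 2 that starts the last head of level $m$. We prove three statements by induction on $m$:

- All slots of the phase before $e_m$ are full.
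- All heads of level at most $m$ start by slot $e_m$, and no deeper head starts before it.
- From slot $e_m$ on, only nodes of level at least $m$ are transmitted.

They hold for $m=k$, because all heads of that level are in the initial pool.

Assume them for $m$, and let $m+1<\mu$. Each head of level $m+1$ is released by the thread of a head of level at most $m$. All such threads that have not ended before slot $e_m$ transmit in that slot, so there are at most $H$ of them. Each releases at most one node at level $m+1$.

At the beginning of slot $e_m$, the pool therefore holds at least $4H$ heads of level $m+1$. These keep slots $e_m,e_m+1,e_m+2$ full, with some left over. A thread transmits at most two nodes per level. So from slot $e_m+2$ on, only nodes deeper than $m$ are transmitted, and by the end of that slot every head of level $m+1$ has been released. The remaining heads of that level then start in canonical sequence, ahead of all deeper heads. This completes the induction and proves (a).

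For (b), all $B_i$ heads of level $i$ start in slots $e_{i-1},\dots,e_i$. Hence
$$e_i-e_{i-1}\ge B_i/H-1\ge b_i/(4H).$$
The thread of $v$ starts by slot $e_{i-1}$, so it ends by slot $e_i-1\le\sigma$. ∎

We next show that $\mu$ is rarely small. For a level $m$, write $m'=\max(m+1,\lceil\log N\rceil)$. Then
$$z_{m'}\ge\tfrac12\min(N,z_m),\qquad b_{m'}\ge cN\min(1,x_m).\tag{2}$$

**Lemma 6.** *There is a constant $C_0\ge1$ such that*
$$\sum_{m\ge k:\ z_{m'}\ge C_0H}\mathrm E\big[Y_m\mathbf 1[\mu\le m']\big]\le\eta,\qquad\text{where }\eta=Ce^{-c\min(\sqrt N,H)}.$$

*Proof.* By Fact 3 and the choice of $k$, we can choose $C_0$ so that $b_i\ge10H$ whenever $i\ge k$ and $z_i\ge C_0H$. At such a level, $\mu=i$ requires $B_i<b_i/2$.

If $2^i\le\sqrt N$, this requires a word of level $i$ with at most one contender, which has probability at most $Ce^{-c\sqrt N}$. Otherwise the Chernoff bound gives probability at most $e^{-b_i/8}\le e^{-c\min(\sqrt N,z_i)}$. Summing over $i\le m'$ and using (2), we obtain
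$$\Pr\{\mu\le m'\}\le Ce^{-c\min(\sqrt N,z_m)}.$$
By Cauchy–Schwarz and Fact 4, the term with index $m$ is at most $Cz_me^{-c\min(\sqrt N,z_m)}$. Now sum over the geometric sequence $H\le z_m\le N^2$. ∎

We can now bound the collisions left for Phase 3. The bound matches Lemma 4(b).

**Lemma 7.** *Let $U$ be the number of pairs of contenders that share a pending node after slot $\sigma$. Then $\mathrm EU\le CM+\eta$.*

*Proof.* For $m\ge k$,
$$\mathrm E\sum_{\text{heads }v,\ |v|=m}n(v)^4\,\mathbf 1[n(v)\ge2]\le C2^mx_m^4=CNx_m^3.\tag{3}$$
For $x_m\ge2^{-8}$, this follows from the fourth moment of the binomial distribution. Otherwise $m>k$, so the sibling of a head must collide. Fact 2 then bounds the contribution of each word by $Cx_m^2p_m\le Cx_m^4$.

A thread descends more than $i$ levels only if two of its contenders agree on $i$ further bits. Given the counts at level $|v|$, a nonempty head therefore satisfies
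$$\Pr\{\lambda(v)>y\}\le2n(v)^22^{-y/2}.\tag{4}$$

A pair counted by $U$ lies in a head $v$ whose thread has not ended by slot $\sigma$. If $|v|=m$, Lemma 5(b) shows that $\mu\le m'$ or $\lambda(v)>b_{m'}/(4H)$. By (2)–(4), heads of level $m$ with the second property contribute at most
$$CNx_m^3e^{-c\min(1,x_m)/\delta}\tag{5}$$
to $\mathrm EU$.

If $z_{m'}<C_0H$, the exponential in (5) is bounded below by a constant. By (3), the bound (5) then covers all heads of level $m$. On the other levels, the first property contributes at most $\eta$ in total, by Lemma 6.

It remains to sum (5). The levels with $x_m\le1$ give at most
$$CN\delta^3\sum_m(x_m/\delta)^3e^{-cx_m/\delta}\le CM.$$
Since $x_k\le1/\delta$, the other levels give at most $CN\delta^{-3}e^{-c/\delta}\le CM$. ∎

A slot of Phase 3 that is not full transmits every pending node. Let $J$ be the number of such slots. For $j\ge1$, let $U_j$ count those of the $U$ pairs that agree on $j-1$ further bits, so that $\mathrm EU_j=2^{1-j}\mathrm EU$. After $j$ such slots, at most $2U_j$ contenders are undelivered, and the tree is complete if $U_j=0$. Hence
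$$\mathrm EJ\le1+\sum_{j\ge1}\min(1,2^{1-j}\mathrm EU)\le\log^+M+C.\tag{6}$$

The last ingredient is that parallel operation keeps the saving of Theorem 1.

**Lemma 8.** *For $H\le\sqrt N$, the parallel deferral order has $\mathrm ER\le t_0-\bar S/H+C$.*

*Proof.* At most $2H$ nodes are pending after slot $\sigma$. By Fact 1, the mean number of nodes below them is at most $C\,\mathrm EU$. Since $M\le1$, Lemma 7 and (6) give $\mathrm E(T-\sigma)\le C$. It therefore suffices to bound $\min(R,\sigma)$.

Let $\mathcal G$ be the event that the last nonempty spare node exists and has level strictly between $k$ and $\mu$. Outside $\mathcal G$ we use $\sigma\le t_1+(L-S)/H+S/H$, and we claim that $\mathrm E[S;\mathcal G^c]\le CH$. There are two possibilities.

- The last nonempty spare node has level at least $\mu$. Then $S\le\sum_{m\ge\mu}Y_m$. In the mean of this sum, the levels covered by Lemma 6 contribute at most $\eta$. The others have $z_m<2C_0H$ by (2), and contribute at most $CH$.
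- No spare node deeper than $k$ is nonempty. By (8) in Appendix A, applied at level $\lceil\log N\rceil$, this has probability at most $2e^{-cN}$. Since $S\le L$ and $\mathrm EL^2\le CN^4$ by Fact 4, the contribution is $o(1)$.

Now suppose that $\mathcal G$ holds. Let $A(v)$ count the spare nodes that follow $v$ in the canonical sequence. Every nonempty head $v$ has $|v|<\mu$ and $A(v)\ge S$. By Lemma 5(a), its thread in extended Phase 2 ends by slot
$$t_1+\frac{L-A(v)}H+3+\lambda(v)\le t_1+\frac{L-S}H+3+\frac S{\sqrt N}+\Delta,$$
where $\Delta$ is the maximum of $(\lambda(v)-A(v)/\sqrt N)^+$ over the nonempty heads. Here we used $H\le\sqrt N$. The right side thus bounds $\min(R,\sigma)$. By Lemma 2, it remains to show that $\mathrm E\Delta\le C$.

Put $j=\lceil1.4\log N\rceil$. Heads with one contender have length 1. By (3) and Fact 1, the colliding heads at levels at least $j$ have total expected length at most $CNx_j^3=o(1)$. Every head of smaller level has $A(v)\ge B_j$, and $B_j\ge cN^{3/5}$ outside a negligible event. The longest thread has length at most one plus twice the height, which exceeds $i$ with probability at most $N^22^{-i}$. These heads therefore also contribute $o(1)$. ∎

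Combining the lemmas gives the optimal number of time slots.

**Theorem 2.** *Uniformly for $N\ge2$ and $1\le H\le N$, the infima over all orders satisfy*
$$\inf\mathrm ET=\frac{\bar L}H+\log H+\log^+\frac{H^3}{N^2}+O(1),$$
$$\inf\mathrm ER=\frac{\bar L-\bar S}H+\log H+\log^+\frac{H^3}{N^2}+O(1).$$
*The parallel deferral order attains both within $O(1)$.*

*Proof.* Bounded values of $N$ are absorbed in the constant.

The parallel deferral order has $T\le t_1+L/H+J$, so (6) gives the upper bound for $T$. For $R$, use Lemma 8 when $H\le\sqrt N$. When $H>\sqrt N$, use $R\le T$ and $\bar S/H\le C$.

For $H\le N^{2/3}$, the lower bounds are (1). For larger $H$, apply Lemma 4 with $\gamma=1/6$. After slot $\tau$ there are $K$ disjoint pairs, each inside one pending node. Let $G_i$ be the number of further bits on which pair $i$ agrees. These variables are conditionally independent, and $R-\tau\ge1+G_i$ for each $i$.

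Each $1+G_i$ stochastically dominates an exponential variable with rate $\ln2$. The maximum of $K$ independent such variables has mean $(\ln2)^{-1}\sum_{i\le K}1/i\ge\log(1+K)$. By Lemma 4(a),
$$\mathrm ER\ge\tau+\mathrm E\log(1+K)-o(1).$$
By Lemma 4(c),
$$\mathrm E\big(\log M-\log(1+K)\big)^+=\int_0^\infty\Pr\{1+K<M2^{-s}\}\,ds\le\int_0^\infty C2^{-s}\,ds.$$
Thus $\mathrm ET\ge\mathrm ER\ge t_0+\log M-C$. ∎

### C. Probability that a contender misses a deadline

The same lemmas determine the tail of the access delay.

**Theorem 3.** *Fix $\gamma>0$. There are constants $c,C,s_0>0$ such that the following holds for all sufficiently large $N$ and all $N^{1/2+\gamma}\le H\le N$. Let $t=t_0+s$ be an integer with $s_0\le s\le(\log N)^2$.*

*(a) Every order has $\Pr\{D>t\}\ge c\,(H/N)^3\,2^{-s}$.*

*(b) The parallel deferral order has $\Pr\{D>t\}\le C\,(H/N)^3\,2^{-s}$.*

*(c) Every frame-preserving order has $\Pr\{D>t\}\ge c\,(H/N)\,2^{-s}$.*

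*Proof.* By symmetry, $N\Pr\{D>t\}$ is the mean number of contenders undelivered after slot $t$. Each of the $K$ pairs agrees on $t-\tau\le s+4$ further bits with probability at least $2^{-s-4}$, and is then undelivered. Parts (a) and (c) follow from Lemma 4(b) and 4(d).

For (b), Lemma 3 gives $L\le\bar L+H$ outside a negligible event. Then at most $\bar L/H+1$ slots are full. If the tree is incomplete after slot $t$, at least $j=\lfloor s-C_1\rfloor$ slots of Phase 3 have not been full, for a constant $C_1$. Take $s_0=C_1+1$. Then
$$\Pr\{D>t\}\le2\,\mathrm EU_j/N+\text{negl.}\le C2^{-s}(M+\eta)/N+\text{negl.}$$
Here $\eta$ is negligible. Since $s\le(\log N)^2$, all negligible terms are $o(\delta^32^{-s})$. ∎

## IV. Comparison with MP-CTA

The last slot of MP-CTA contains a success, so $R=T$ for that algorithm.

**Corollary 1.** *For even $H\le N$, MP-CTA satisfies*
$$\bar L/H+2\log H-C\le\mathrm ET\le\bar L/H+2\log N+C.\tag{7}$$
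*Its mean completion time exceeds the optimum by at least $\min\{\log H,2\log(N/H)\}-C$ and by at most $2\log N+C$.*

*Proof.* We have $T=\sum_m\lceil L_m/H\rceil$. The mean height is at most $2\log N+C$ by Fact 4, which gives the upper bound.

For any set $I$ of levels,
$$T\ge L/H+\sum_{m\in I}\big(\mathbf 1[L_m>0]-L_m/H\big).$$
Take the levels with $2^m<H$ and the levels with $1\le z_m<H$. These sets are disjoint and together have at least $2\log H-1$ elements. In the first set, $1\le L_m\le2^m$. In the second, $\mathrm EL_m\le2z_m$, and the birthday bound gives $\Pr\{L_m=0\}\le e^{-z_m/2}$. The error terms have bounded sums, which proves (7). The last claim follows from Theorem 2. ∎

Table II shows the three regimes for the time of the last success.

**Table II. The quantity $\mathrm ER-\bar L/H$, up to an additive constant**

| Channels | Optimum | MP-CTA |
|---|---|---|
| $H\le N^{1/2}$ | $\log H-(\Phi(N)+o(1))\sqrt N/H$ | at least $2\log H$ |
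| $N^{1/2}\le H\le N^{2/3}$ | $\log H$ | at least $2\log H$ |
| $N^{2/3}\le H\le N$ | $4\log H-2\log N$ | at least $2\log H$ |

The gain in reliability can be polynomial in $N$. Take $H$ close to $N^{3/4}$ and a deadline a sufficiently large constant after $t_0$. By Theorem 3, a contender in MP-CTA misses this deadline with probability $\Omega(N^{-1/4})$. The optimal probability is $\Theta(N^{-3/4})$.

## V. Conclusion

For the basic fair binary tree on $H\le N$ channels, we have determined the least expected times to completion and to the last success within an additive constant. On one channel, the deferral order is exactly optimal for the last success. In the range of Theorem 3, separating siblings improves the probability of a missed deadline over MP-CTA by a factor of order at least $(N/H)^2$, and no order improves it further by more than a constant factor.

The lower bounds concern exploration orders. They do not cover algorithms that skip or merge nodes or change the splitting rule, which can have higher throughput [9]. We have not optimized the mean access delay or the constants. The model also does not charge for announcing when a postponed node is scheduled.

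## Appendix A. Derivation of the mean saving

For a word $v$ ending in 1, let $\mathcal E_v$ be the event that no nonempty spare node equals or follows $v$. Then $S=\sum_mS_m$, where $S_m$ counts the spare nodes $v$ at level $m$ for which $\mathcal E_v$ holds. Put $u_m=\sqrt Nx_m$ and fix a small $\varepsilon>0$.

Adding contenders cannot remove a nonempty spare node. The probability that a given set of words contains no such node is therefore nonincreasing in $N$. Up to $o(1)$, it lies between its values for Poisson numbers of contenders with means $N\pm N^{2/3}$. It is also at most twice its value for Poisson mean $N$. Independence in the Poisson model gives, for $x_m\le1$,
$$\Pr\{\text{no spare node at level }m\text{ is nonempty}\}\le2(1-cx_m^3)^{2^{m-1}}\le2e^{-cu_m^2}.\tag{8}$$

*Levels with $u_m<\varepsilon$.* These contribute at most $\sum b_m\le C\varepsilon\sqrt N$ to $\bar S$.

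*Levels with $u_m>1/\varepsilon$.* We have $S_m\le Y_m$, and $S_m=0$ if level $m'$ has a nonempty spare node. By (8) and Cauchy–Schwarz,
$$\mathrm ES_m\le C\sqrt N\,u_me^{-c\min(N,u_m^2)}.$$
The sum over these levels is at most $(C\varepsilon+o(1))\sqrt N$.

*Levels with $\varepsilon\le u_m\le1/\varepsilon$.* Their number is bounded. Let $f$ be the fraction of the level-$m$ words ending in 1 that equal or follow $v$. In either Poisson model, a word $w$ of level $m-1$ has exactly three contenders with probability $(4/3+o(1))x_m^3$. It has more than three with probability $O(x_m^4)$.

Three contenders create a nonempty spare node exactly when their first separation sends two left and one right. This happens at $w$ with probability $3/8$, and below $w$ with probability $1/8$. The first event violates $\mathcal E_v$ for a fraction $f$ of the words $w$, and the second violates it for all of them. Multiplying over the $2^{m-1}$ independent words gives, uniformly in $v$,
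$$\Pr(\mathcal E_v)=\exp\big(-u_m^2(1/12+f/4)\big)+o(1).$$
By the monotonicity above, this also holds for exactly $N$ contenders.

The words $v$ at level $m$ that satisfy $\mathcal E_v$ form a final segment. Let $F_m$ be its relative length. A fixed final segment of relative length $f$ contains a number of spare nodes with mean $fb_m$ and variance at most $b_m$. Applying this on a fine grid of values of $f$, and using monotonicity between grid points, gives $\mathrm E|S_m-F_mb_m|=o(b_m)$. Since $b_m=(1+o(1))\sqrt Nu_m/4$,
$$\frac{\mathrm ES_m}{\sqrt N}=\frac{u_m}4\int_0^1e^{-u_m^2(1/12+f/4)}\,df+o(1)=g(u_m)+o(1).$$
Summing over the levels and letting $\varepsilon\to0$ proves the formula for $\bar S$.

The Mellin transform of $g$ is
$$g^*(s)=\tfrac12\,\Gamma\big(\tfrac{s-1}2\big)\big(12^{(s-1)/2}-3^{(s-1)/2}\big).$$
Poisson summation gives $\Phi(N)=(\ln2)^{-1}\sum_{l\in\mathbb Z}g^*(\chi_l)N^{-3\chi_l/2}$, where $\chi_l=2\pi\mathrm il/\ln2$. We have $g^*(0)=\sqrt{\pi/12}$. With $y=\pi l/\ln2$,
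$$|g^*(\chi_l)|^2=\frac{\pi}{48\,(y^2+1/4)\cosh(\pi y)}.$$
The terms with $l\ne0$ therefore contribute less than $2\cdot10^{-4}$ to $\Phi$ in absolute value. ∎
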